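# Optimal Accuracy of Explicit Variance Formulas for the Cox Proportional Hazards Cure Model

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the Cox proportional hazards (PH) cure model, a logistic regression determines which subjects are susceptible and a Cox regression determines when they fail. The semiparametric variance bound is defined implicitly, and Mohammad, Hirose, Surya and Yao (2019) proposed an explicit formula for it with two nested integrals. We determine how accurate explicit formulas can be. Suppose a fraction $\varepsilon$ of subjects is liable to drop out independently before the study closes at time $\tau$. For bounded, nondegenerate covariates with a nonzero latency effect, we give a formula with $k$ nested integrals whose error is $O(\varepsilon^{n_k})$, where
$$n_k=\lfloor 2^{k+1}/3\rfloor-\lfloor (k-1)/2\rfloor=1,\ 2,\ 4,\ 9,\ 19,\ 40,\dots$$
Our main result is a matching lower bound for all formulas in $\tau$ that use $k$ nested indefinite integrations and are analytic in $\varepsilon$. It requires a finitely supported covariate, an analytic dropout law and nondegeneracy conditions. These hold in every two-arm trial with an irrational hazard ratio, Weibull latency and uniform dropout. For fixed $\varepsilon>0$, under a further condition on the dropout hazard, the entries of the efficient information matrix are algebraically independent over the explicit formulas of all depths. In these models the formula of Mohammad et al. is strictly below the variance bound, except at isolated $\tau$. When cure status is ascertained at $\tau$, however, it has the best order of accuracy possible at its depth.

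*Key words and phrases:* Cure model, efficient information, Fer expansion, lower bound, monodromy, profile likelihood.

## 1. Introduction

The Cox PH cure model was introduced by Kuk and Chen (1992) and is usually fitted by the EM algorithm (Peng and Dear, 2000; Sy and Taylor, 2000). Fang, Li and Sun (2005) and Lu (2008) developed its large-sample theory, in which the asymptotic variance is obtained by inverting an operator. The SMCURE package (Cai et al., 2012) uses the bootstrap for standard errors.

The model is a semiparametric transformation model. For such models, Bickel (1986) related efficient procedures to a Sturm–Liouville problem. Dabrowska (2006, 2007) treated censored data and expressed the information bound through a Fredholm equation and its resolvent. These descriptions are exact, but they are not finite formulas.

Mohammad et al. (2019) proposed a finite formula. They computed a profile likelihood score with the EM weights held fixed, and identified its variance with the efficient information. The resulting standard errors were close to the bootstrap ones in their simulations. This raises two questions. Can a formula of this kind be exact? If not, how much accuracy can a more elaborate one gain?

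We measure a formula by its *depth*, the number of nested integrations over time. Arithmetic, differentiation, entire functions and any number of parallel integrals are free. We measure accuracy by the order of the error as the dropout fraction $\varepsilon$ tends to zero. Theorem 2 attains order $\varepsilon^{n_k}$ at depth $k$. Theorem 3 shows that no formula of depth $k$, analytic in $\varepsilon$, does better. Theorem 4 shows that, for fixed $\varepsilon$, the entries of the information matrix satisfy no polynomial equation with explicit coefficients. Theorems 3 and 4 assume a finitely supported covariate and the analyticity and nondegeneracy conditions of Section 3.3. A formula intended for general use must cover these cases.

Several tools are borrowed. Theorem 1 is a Hamiltonian form of the known Sturm–Liouville description. The construction is the product expansion of Fer (1958), whose rapid gain in order is classical (Iserles, 1984). The principle that one integration adds one abelian layer to the monodromy group comes from the topological Galois theory of Arnold and Khovanskii (Khovanskii, 2014). Generating a large group from transvections is a device of Picard–Lefschetz theory (Deligne, 1980, Section 4.4). Our contribution is the exact relation between depth and accuracy, together with the algebraic independence theorem. We know of no earlier result of either kind for a semiparametric information bound.

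Section 2 describes the model, and Section 3 states the theorems. Section 4 checks the assumptions in a two-arm trial, and Section 5 discusses their scope. The longer proofs are in the Supplementary Material.

## 2. Cox PH Cure Model

Let $V=1$ for a susceptible subject and $V=0$ for a cured one. With covariate $Z$ and $W=(1,Z^\top)^\top$, the model is
$$p=\Pr(V=1\mid Z)=\frac{e^{b^\top W}}{1+e^{b^\top W}},\qquad \Lambda(t\mid V=1,Z)=r\Lambda_0(t),\quad r=e^{\beta^\top Z}.$$
Throughout, **$Z$ is bounded, $\operatorname{Var}Z$ is nonsingular and $\beta\ne0$**. The unknown baseline $\Lambda_0$ is continuous and strictly increasing. A change of time scale does not affect the information, so we take its true value to be $\Lambda_0(t)=t$. The population survival function is then $S(t)=1-p+pe^{-rt}$.

The dropout time is independent of the other variables and has survival function
$$G(t)=1-\varepsilon F(t),\qquad 0\le\varepsilon\le1,$$
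where $F$ is a distribution function on $(0,\infty)$ with density $f$. The study closes at a time $\tau\in J=(0,\tau_*)$, where $\tau_*=\sup\{t:F(t)<1\}$. We observe $Z$, the follow-up time $T\le\tau$ and the event indicator $\delta$.

We treat two designs together:

- $\iota=1$: subjects still at risk at $\tau$ are censored.
- $\iota=0$: their status $V$ is ascertained. This is an idealization of sufficient follow-up.

Write $I(\tau,\varepsilon)$ for the efficient information for $(b,\beta)$, and $\Sigma(\tau,\varepsilon)$ for the $\beta$-block of $I^{-1}$. By the convolution theorem, $\Sigma$ is a lower bound for the asymptotic covariance of regular estimators of $\beta$ (van der Vaart, 2000, Chapter 25).

## 3. Efficient Information

### 3.1 Score Functions

A prime denotes a time derivative, and $a^{\otimes2}=aa^\top$. Perturb $(b,\beta)$ in the direction $\theta=(u,v)$, and $\Lambda_0$ in a direction $H$ with $H(0)=0$ and $H'$ bounded. Put
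$$\ell(t)=\begin{pmatrix}-W/r\\ tZ\end{pmatrix},\qquad H_Z=H+\ell^\top\theta,\qquad w=pre^{-rt},\qquad \chi=\frac{r^2p(1-p)e^{-rt}}{S},$$
and, with expectations over $Z$,
$$m_0=Ew,\qquad m_1=E[w\ell'],\qquad m_2=E[w(\ell')^{\otimes2}],\qquad q=E\chi .$$

If $V$ were always observed, the score would be
$$u^\top W(V-p)+\delta H_Z'(T)-Vr\int_0^TH_Z'\,dt=\delta H_Z'(T)-VrH_Z(T)-p\,u^\top W. \tag{3.1}$$
The observed score replaces $V$ by $\gamma(V)=E[V\mid\text{data}]$. Its variance is the variance of (3.1) minus the expected conditional variance of (3.1) given the data (Louis, 1982). This equals
$$\mathcal I_\tau(H,\theta)=\theta^\top I_c\theta+\int_0^\tau L\,dt-\iota\,G(\tau)E[\chi H_Z^2](\tau), \tag{3.2}$$
where
$$\theta^\top I_c\theta=E[p(1-p)(u^\top W)^2],\qquad L=G\,E[w(H_Z')^2]-\varepsilon fE[\chi H_Z^2].$$
Scores for the covariate and dropout laws are orthogonal to these scores. Hence $\theta^\top I\theta=\inf_H\mathcal I_\tau(H,\theta)$.

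Introduce $P=G(m_0H'+m_1^\top\theta)$ and an auxiliary vector $Q$ of the same dimension as $\theta$. Put $x=(P,\theta)$, $y=(H,Q)$ and
$$h=\frac{(P-Gm_1^\top\theta)^2}{Gm_0}-G\,\theta^\top m_2\theta+\varepsilon fE[\chi(H+\ell^\top\theta)^2]. \tag{3.3}$$
The Euler–Lagrange equation $P'=-\varepsilon fE[\chi H_Z]$ is part of the linear system
$$y'=\tfrac12\partial_xh,\qquad x'=-\tfrac12\partial_yh. \tag{3.4}$$
We write (3.4) as $X'=A_hX$ with $X=(x,y)$, and define $A_\psi$ in the same way for any quadratic form $\psi$. The system conserves $\theta$ and the symplectic form $\omega(X,\tilde X)=x^\top\tilde y-\tilde x^\top y$. Let $\Phi(t)$ be its fundamental matrix with $\Phi(0)=\mathrm{Id}$. For a matrix $\Psi$ partitioned according to $(x,y)$, put $R[\Psi]=\Psi_{yx}\Psi_{xx}^{-1}$.

**Theorem 1.** *On $J$, the matrix*
$$R=R[\Phi]=\begin{pmatrix}\rho&N^\top\\ N&D\end{pmatrix}$$
*exists and is symmetric, and its scalar entry $\rho$ satisfies $0<\rho<1/(Gq)$. The efficient information is positive definite and equals*
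$$I=I_c-D-\iota\left\{G\,E[\chi(N+\ell)^{\otimes2}]+\frac{G^2\rho}{1-Gq\rho}\big(E[\chi(N+\ell)]\big)^{\otimes2}\right\}, \tag{3.5}$$
*with all functions evaluated at $\tau$.*

**Proof.** Suppose $\mathcal I_\tau(H,\theta)=0$. Then (3.1) vanishes on $\{\delta=1\}$, which gives
$$H_Z(t)=-\{p+(1-p)e^{rt}\}\,u^\top W/r .$$
The functions $H_Z$ differ from one another by affine functions, and $r$ is not constant. So $u^\top W=0$ and $H_Z=0$ almost surely, whence $\theta=0$ and $H=0$. Thus $\mathcal I_\tau$ is positive definite in both designs.

Along a solution of (3.4) we have $(PH-Q^\top\theta)'=2PH'-h=L$. If $y(0)=0$, then
$$\int_0^\tau L\,dt=(PH-Q^\top\theta)(\tau).$$
If also $x(\tau)=0$, positivity with $\iota=0$ forces the solution to vanish. So $\Phi_{xx}$ is invertible, and $y=Rx$ on solutions with $y(0)=0$. Conservation of $\omega$ makes $R$ symmetric. The integral therefore equals $\rho P^2-\theta^\top D\theta$ at $\tau$. Taking $\theta=0$ and $P(\tau)=1$ in the two designs gives $\rho>0$ and $\rho-Gq\rho^2>0$.

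Given any $(H,\theta)$, since $\rho>0$ there is a solution $\hat H$ with the same $\theta$ and the same values at $0$ and $\tau$. Integration by parts gives
$$\mathcal I_\tau(H,\theta)=\mathcal I_\tau(\hat H,\theta)+\mathcal I_\tau(H-\hat H,0).$$
It remains to minimize
$$\theta^\top(I_c-D)\theta+\rho P^2-\iota\,G\,E[\chi\{\rho P+(N+\ell)^\top\theta\}^2]$$
over the scalar $P$. This gives (3.5). The minimum is attained, so $I$ is positive definite. ∎

### 3.2 Explicit Formulas

Let $\Omega=(\mathbb C\setminus\mathbb R)\cup J$, a simply connected domain. Fix a disc $U\subset\Omega$, as small as we please, centred at a point of $J$. On meromorphic functions on $U$, the following operations are *free*:

- addition, multiplication, division and differentiation;
- substitution of finitely many holomorphic functions into an entire function of several variables.

Let $\mathcal F_0$ be the closure, under the free operations, of the functions meromorphic on all of $\Omega$. Let $\mathcal F_{k+1}$ be the closure of $\{g:g'\in\mathcal F_k\}$. The field $\mathcal F=\bigcup_k\mathcal F_k$ consists of the *explicit functions*. Exponentials and the normal distribution function are free. A logarithm or a root costs at most one integration.

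A *formula of depth $k$* is a matrix function of $(\tau,\varepsilon)$, holomorphic on $U\times\{|\varepsilon|<\varepsilon_0\}$, whose Taylor coefficients in $\varepsilon$ have entries in $\mathcal F_k$. Under assumptions A1 and A2 below, this includes any fixed expression built from $G,f,S,w,\chi,\ell$ with free operations and at most $k$ nested integrations, provided its intermediate quantities are holomorphic at $\varepsilon=0$. Indeed, expanding each operation in $\varepsilon$ introduces no further nesting.

**The profile score formula.** In our notation, the score in equation (3.22) of Mohammad et al. (2019), taken in direction $v$, is the observed score with
$$\theta=(0,v),\qquad H^*(t)=-\int_0^t\frac{m_1^\top\theta}{m_0}.$$
Their information matrix is therefore given by $v^\top I_s^*v=\mathcal I_\tau(H^*,(0,v))$. Their variance formula $\Sigma^*=(I_s^*)^{-1}$ uses two nested integrations.

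**The Fer formulas.** Put $A_0=A_h$, write $\operatorname{ad}_BA=BA-AB$, and define
$$B_i(t)=\int_0^tA_i,\qquad A_{i+1}=\sum_{j\ge1}\frac{(-1)^jj}{(j+1)!}\operatorname{ad}_{B_i}^jA_i,\qquad \Phi^{[k]}=e^{B_0}\cdots e^{B_{k-1}}. \tag{3.6}$$
The series is an entire function of the entries of $A_i$ and $B_i$. Let $I^{[k]}$ be (3.5) with $R[\Phi^{[k]}]$ in place of $R$, and let $\Sigma^{[k]}$ be the $\beta$-block of its inverse. These use $k$ nested integrations.

### 3.3 Optimal Accuracy

**Assumptions.** The following are needed only for the lower bounds.

**A1:** $Z$ takes finitely many values $z_j$, with probabilities $\pi_j>0$. A subscript $j$ denotes evaluation at $z_j$. The entire function $\Delta=m_0\prod_jS_j$ has only simple zeros.

**A2:** $F$ extends holomorphically from $J$ to $\Omega$, and $f$ has no nonreal zero.

**A3:** $m_1$ is not constant on the complex zeros of $m_0$.

**A4:** $\varepsilon\in(0,1]$ is fixed and $G$ has no zero in $\Omega$. As $|t|\to\infty$ with $\operatorname{Im}t\ge1$, the dropout hazard $\mu=\varepsilon f/G$ tends to a constant $\mu_\infty\in[0,\max_jr_j)$.

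The next three theorems hold in both designs. For $k\ge1$, let
$$n_k=\lfloor2^{k+1}/3\rfloor-\lfloor(k-1)/2\rfloor .$$

**Theorem 2.** *For every $k\ge1$ and $\tau\in J$, both $I^{[k]}-I$ and $\Sigma^{[k]}-\Sigma$ are $O(\varepsilon^{n_k})$ as $\varepsilon\to0$.*

**Theorem 3.** *Assume A1–A3 and let $k\ge1$. The coefficient of $\varepsilon^{n_k}$ in $\Sigma(\tau,\varepsilon)$ has an entry outside $\mathcal F_k$. Consequently, every formula $\hat\Sigma$ of depth $k$ satisfies*
$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-n_k}\,\|\hat\Sigma(\tau,\varepsilon)-\Sigma(\tau,\varepsilon)\|>0$$
*for all $\tau\in U\cap J$ outside a discrete set.*

**Theorem 4.** *Assume A1, A2 and A4. As functions of $\tau$, the entries of $I$ on and above the diagonal are algebraically independent over $\mathcal F$. The same holds for $I^{-1}$.*

**Remark.** Under the assumptions of Theorem 4, no nonconstant rational function of these entries is explicit. This covers the variance bound for each coefficient and each contrast, every squared correlation, and the determinant.

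**Corollary.** *The profile score formula satisfies $\Sigma^*\le\Sigma$. Moreover:*

1. *Assume A1, A2 and A4, and let $a\ne0$ be a real vector. Then $a^\top\Sigma^*a<a^\top\Sigma a$ for all $\tau\in J$ outside a discrete set. At those $\tau$, no regular estimator of $\beta$ has asymptotic covariance $\Sigma^*$.*
2. *If $\iota=0$, then $\Sigma-\Sigma^*=O(\varepsilon^2)$. Under A1–A3, no formula of depth two has error $o(\varepsilon^2)$ on an interval of values of $\tau$.*

The proofs are in Sections S2–S5.

## 4. Application to a Two-Arm Trial

Let $Z\in\{0,1\}$, with any $b$ and any allocation probability in $(0,1)$. Suppose the hazard ratio $r_1=e^\beta$ is irrational.

The zeros of $S_0$, $S_1$ and $m_0$ are simple. Their imaginary parts are the odd multiples of $\pi$, $\pi/r_1$ and $\pi/(r_1-1)$, respectively. These three sets are disjoint, so A1 holds. Between consecutive zeros of $m_0$, the nonzero entry $\pi_1p_1r_1e^{-r_1t}$ of $m_1$ is multiplied by $\exp\{\pm2\pi ir_1/(r_1-1)\}\ne1$. So A3 holds.

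Now take a Weibull baseline with shape $1/\alpha$ and uniform dropout. On our time scale, $F(t)=(t/\tau_*)^\alpha$ on $J$. Reducing $\varepsilon$ amounts to lengthening the range of a uniform censoring time. A2 holds for every $\alpha>0$. If $\alpha\le2$, then A4 holds for every $\varepsilon\in(0,1]$, with $\mu_\infty=0$.

Theorems 2 and 3 give the following optimal errors.

| Nested integrations | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Optimal order of error | $\varepsilon$ | $\varepsilon^2$ | $\varepsilon^4$ | $\varepsilon^9$ | $\varepsilon^{19}$ | $\varepsilon^{40}$ |

Mohammad et al. (2019) simulated Weibull latency, uniform censoring and a treatment hazard ratio of $e^{-1}$. The table applies to that design once its continuous covariate is removed and a closing time is imposed.

Theorem 4 also applies with any number of covariates. Suppose the numbers $b^\top W_j/r_j$ are distinct, so that the zeros of the different $S_j$ lie on different vertical lines. Write $m_0=p_1r_1e^{-r_1t}\{\pi_1-\varphi(t)\}$, where $\varphi$ is entire, nonconstant and free of $\pi_1$. Then A1 fails only if $\pi_1$ is a critical value of $\varphi$ or a value of $\varphi$ at a zero of some $S_j$. These values are countable, and rescaling all the $\pi_j$ does not affect A1. Hence A1 holds for almost every choice of design probabilities.

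## 5. Discussion

Part 1 of the Corollary shows that the identification of $I_s^*$ with the efficient information in Mohammad et al. (2019) does not hold in general. Their projection is orthogonal for the complete-data information, which omits the negative terms in (3.2). Theorem 4 shows that no other explicit formula can replace theirs exactly. Part 2 of the Corollary shows that, with ascertained cure status and light dropout, any gain in order requires a third integration.

The lower bounds concern the class of Section 3.2. They do not cover limiting procedures, integrals whose integrand depends on $\tau$ in a nonseparable way, or numerical solution of (3.4), which is straightforward. They also concern the population formula, and we have not studied the sampling error of plug-in versions. Whether they extend to continuously distributed covariates remains open.

# Supplementary Material

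## S1. Lemmas with Proofs

Assume A1 and A2 in this section. Let $\mathcal Z$ be the set of zeros of $\Delta$, all of which are nonreal. For a group $\Gamma$, put $\Gamma^{(0)}=\Gamma$ and $\Gamma^{(k+1)}=[\Gamma^{(k)},\Gamma^{(k)}]$. The first lemma is the Arnold–Khovanskii argument, with the depth recorded.

**Lemma 1.** *Let finitely many functions in $\mathcal F_k$ be given. For all but countably many $t_1\in U$, each element of $\pi_1(\Omega\setminus\mathcal Z,t_1)^{(k)}$ is represented by a loop along which all these functions continue holomorphically and return to their initial germs.*

**Proof.** We claim that each $g\in\mathcal F_k$ has a countable set $\mathcal A\subset\Omega$ with the following property. For $t_1\in U\setminus\mathcal A$, the germ of $g$ at $t_1$ continues holomorphically along all paths in $\Omega\setminus\mathcal A$, and is fixed by $\pi_1(\Omega\setminus\mathcal A,t_1)^{(k)}$. Enlarging $\mathcal A$ preserves this property.

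We argue by induction on the construction of $g$. For a meromorphic function on $\Omega$, take its poles. Sums, products, derivatives and entire substitutions preserve the property. For a quotient, add the zeros of all branches of the denominator. They form a countable set by the Poincaré–Volterra theorem.

If $g'$ has the property at level $k$, then $g$ continues along the same paths. A loop in the $k$th derived group changes $g$ by a constant, and this constant is additive in the loop. So the next derived group fixes $g$. This proves the claim.

Take one set $\mathcal A\supset\mathcal Z$ for all the given functions. Any loop in $\Omega\setminus\mathcal Z$ based outside $\mathcal A$ can be perturbed to avoid the countable set $\mathcal A$. Thus $\pi_1(\Omega\setminus\mathcal A)\to\pi_1(\Omega\setminus\mathcal Z)$ is onto, and so is the induced map on $k$th derived groups. ∎

For the next two lemmas, assume A4 as well. Identify complex solutions of (3.4) with their values at $0$. Continuation along a loop in $\Omega\setminus\mathcal Z$ based in $J$ replaces $\Phi$ by $\Phi g$. The matrices $g$ form the monodromy group $\Gamma$, and they preserve $\omega$.

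Since $\Omega$ is simply connected, $\Gamma$ is generated by *simple loops*. A simple loop follows a path towards a point of $\mathcal Z$, circles that point once and returns along the same path. Define the transvection
$$\mathsf T_\xi(c)X=X+c\,\omega(\xi,X)\,\xi .$$

**Lemma 2.** *A simple loop around $\zeta\in\mathcal Z$ has monodromy $\mathsf T_\xi(c)$ with $c\ne0$, where the solution $\xi$ has $\theta=0$ and $(H,P)\ne0$. A solution fixed by this loop is holomorphic at $\zeta$ when continued along its path. If $S_j(\zeta)=0$, that solution also satisfies $H_{z_j}(\zeta)=0$.*

**Proof.** By A1, A2 and A4, the form (3.3) has a simple pole at $\zeta$. Its residue is a nonzero multiple of $\lambda^2$, where
$$\lambda=P-G(\zeta)m_1(\zeta)^\top\theta\ \ \text{ if } m_0(\zeta)=0,\qquad \lambda=H+\ell_j(\zeta)^\top\theta\ \ \text{ if } S_j(\zeta)=0.$$
The residue $K$ of $A_h$ therefore has rank one and kernel $\{\lambda=0\}$, and $K^2=0$. Its image is spanned by a vector with $\theta=0$ and $(H,P)\ne0$.

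At a simple pole where no two eigenvalues of the residue differ by a positive integer, there is a fundamental matrix $Y(t)(t-\zeta)^K$ with $Y$ holomorphic and $Y(\zeta)=\mathrm{Id}$ (Coddington and Levinson, 1955, Chapter 4, Theorem 4.1). Here $(t-\zeta)^K=\mathrm{Id}+K\log(t-\zeta)$.

So $g-\mathrm{Id}$ has rank one. As $g$ preserves $\omega$, it is a transvection along the solution $Y(t)\xi_0$, where $\xi_0$ spans the image of $K$. The fixed solutions are $Y(t)X_0$ with $\lambda(X_0)=0$. ∎

Let $\Xi$ be the set of vectors $\xi$ obtained from all simple loops.

**Lemma 3.** *If a solution $X$ satisfies $\omega(\xi,X)=0$ for all $\xi\in\Xi$, then $H_{z_j}\equiv0$ for every $j$.*

**Proof.** By Lemma 2, $H$ is single-valued and holomorphic on $\Omega$, and $H_{z_j}$ vanishes at every zero of $S_j$. These zeros are
$$\{b^\top W_j+(2l+1)\pi i\}/r_j,\qquad l\in\mathbb Z.$$
The Euler–Lagrange equation reads
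$$H''+\Big(\frac{m_0'}{m_0}-\mu\Big)H'+\frac{\mu q}{m_0}H=-\frac{(m_1'-\mu m_1+\mu E[\chi\ell])^\top\theta}{m_0}. \tag{S1.1}$$
Let $r_-<r_+$ be the smallest and largest $r_j$. Uniformly in $\operatorname{Im}t$,
$$\Big(\frac{m_0'}{m_0},\frac q{m_0}\Big)\to\begin{cases}(-r_-,\,r_-),&\operatorname{Re}t\to+\infty,\\ (-r_+,\,0),&\operatorname{Re}t\to-\infty.\end{cases}$$

*Exponential type.* Work in $\operatorname{Im}t\ge1$, where $\mu$ is bounded. Choose $M$ large. On $|\operatorname{Re}t|\ge M$, the coefficients in (S1.1) are bounded and its right side is $O(1+|t|)$. Gronwall's inequality along vertical and horizontal segments gives $|H|+|H'|\le Ce^{C|t|}$ there.

The exponential sum $\Delta$ is almost periodic in $\operatorname{Im}t$, uniformly on $|\operatorname{Re}t|\le M$. Some horizontal segment across this strip contains no zero of $\Delta$. Hence $|\Delta|$ has a common positive lower bound on a sequence of such segments whose heights increase to infinity with bounded gaps. Gronwall's inequality extends the estimate to these segments, and the maximum principle extends the bound on $H$ to the rectangles between them. So $H$ has exponential type in $\operatorname{Im}t\ge1$.

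*Horizontal growth.* Along a horizontal line, the limiting characteristic roots of (S1.1) are $r_-$ and $\mu_\infty$ on the right, and $0$ and $r_++\mu_\infty$ on the left. Apply Gronwall's inequality in norms adapted to the limiting companion matrices. The exponential growth rate of $H$ is at most $\kappa=\max(r_-,\mu_\infty)<r_+$ to the right, and at most $0$ to the left.

*Conclusion.* Carlson's theorem concerns a function holomorphic and of exponential type in $\operatorname{Re}z\ge0$ that vanishes at $0,1,2,\dots$. If its growth rates along the two imaginary half-axes sum to less than $2\pi$, the function is zero (Boas, 1954, Section 9.2).

Choose $j$ with $r_j=r_+$ and a zero $\zeta$ of $S_j$ with $\operatorname{Im}\zeta\ge1$. The theorem applies to $z\mapsto H_{z_j}(\zeta+2\pi iz/r_+)$, because $2\pi\kappa/r_+<2\pi$. So $H_{z_j}\equiv0$, and $H$ is affine. Every other $H_{z_i}$ is then affine with infinitely many zeros, so it also vanishes. ∎

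## S2. Proof of Theorem 2

Put $s_k=\lfloor2^{k+2}/3\rfloor$ and $n_0=0$. Direct calculation gives $s_0=n_1=1$ and
$$s_{k+1}=\begin{cases}2s_k,&s_k\text{ odd},\\2s_k+1,&s_k\text{ even},\end{cases}\qquad n_{k+2}=n_{k+1}+s_k,\qquad s_k\ge n_{k+1}\ge2n_k. \tag{S2.1}$$

For quadratic forms in $(H,P,\theta)$, the commutator $[A_\psi,A_{\tilde\psi}]$ is a fixed nonzero multiple of $A_{\{\psi,\tilde\psi\}}$, where
$$\{\psi,\tilde\psi\}=\partial_H\psi\,\partial_P\tilde\psi-\partial_P\psi\,\partial_H\tilde\psi .$$

Consider $\varepsilon^j$ times a quadratic monomial. Its *type* is its degree in $\theta$. Its *weight* is $2j+1-a$, where $a$ is its degree in $H$. Nonzero brackets add types and add weights, and terms of type 2 have zero bracket with everything.

Let $\mathfrak g_k$ consist of the forms, with power series coefficients in $\varepsilon$, whose terms of types $0,1,2$ have weights at least
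$$s_k,\qquad n_{k+1},\qquad 2n_k+1,$$
respectively. By (3.3), $h\in\mathfrak g_0$. We have
$$\{\mathfrak g_k,\mathfrak g_k\}\subset\mathfrak g_{k+1}\subset\mathfrak g_k .$$
This follows from (S2.1) and two observations. The only type 0 monomial of weight $2j$ is $\varepsilon^jPH$, so two type 0 terms of the same even weight have zero bracket. Also, every type 2 term has odd weight.

Each $A_i$ in (3.6) is holomorphic in $\varepsilon$ near $0$ with values in $L^1[0,\tau]$, since the series is dominated by $e^{2\|B_i\|}\|A_i\|$. By induction, $A_k$ is the matrix of a form in $\mathfrak g_k$. Its $yx$-block comes from the monomials free of $H$. These have weight $2j+1\ge2n_k$, so $j\ge n_k$. Thus $(A_k)_{yx}=O(\varepsilon^{n_k})$ in $L^1[0,\tau]$.

The series in (3.6) equals $e^{-B_i}A_ie^{B_i}-e^{-B_i}(e^{B_i})'$. Therefore
$$\Phi=\Phi^{[k]}\Psi,\qquad \Psi'=A_k\Psi,\qquad \Psi(0)=\mathrm{Id}.$$
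Gronwall's inequality gives $\Psi_{yx}=O(\varepsilon^{n_k})$.

At $\varepsilon=0$, only the $yx$-block of $A_0$ is nonzero. There $A_1=0$, $\Psi=\mathrm{Id}$ and $\Phi^{[k]}_{xx}=\mathrm{Id}$. For small $\varepsilon$, the first block column of $\Phi$ is thus
$$\Phi^{[k]}\begin{pmatrix}\mathrm{Id}\\O(\varepsilon^{n_k})\end{pmatrix}\Psi_{xx},$$
and $R[\Phi]=R[\Phi^{[k]}]+O(\varepsilon^{n_k})$. By Theorem 1 at $\varepsilon=0$, formula (3.5) and the inversion of $I$ are smooth at the limiting values. Both assertions follow. ∎

## S3. Proof of Theorem 3

We show that the loops in the $k$th derived group cannot all fix the coefficient of $\varepsilon^{n_k}$.

**Step 1: Leading terms of the monodromy.** Put $\varepsilon=\nu^2$ and replace the coordinate $y$ by $\nu y$, keeping the letters $H$ and $Q$. The Hamiltonian becomes
$$\nu h(x,y/\nu)=\nu h_1+O(\nu^2),\qquad h_1=\frac{(P-m_1^\top\theta)^2}{m_0}-\theta^\top m_2\theta+fqH^2 .$$
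The new fundamental matrix satisfies $\tilde\Phi=\mathrm{Id}+O(\nu)$ and $R[\tilde\Phi]=\nu R$.

On a compact subset of $\Omega$, $G$ has no zero when $\nu$ is small. Continuation along a loop in $\Omega\setminus\mathcal Z$ therefore replaces $\tilde\Phi$ by $\tilde\Phi g$, where
$$g=\mathrm{Id}+\nu\oint A_{h_1}\,dt+O(\nu^2)$$
is a convergent power series depending only on the homotopy class. In this section, $\Gamma$ denotes the group of these series.

Let $\mathfrak l_k^i$ be the complex span of the forms $\psi$ in $(H,P,\theta)$ for which some $g\in\Gamma^{(k)}$ equals $\mathrm{Id}+\nu^iA_\psi+O(\nu^{i+1})$. If two series have leading terms $\nu^iA$ and $\nu^jB$, their group commutator is $\mathrm{Id}+\nu^{i+j}[A,B]+O(\nu^{i+j+1})$. By bilinearity,
$$\{\mathfrak l_k^i,\mathfrak l_k^j\}\subset\mathfrak l_{k+1}^{i+j}\subset\mathfrak l_k^{i+j}. \tag{S3.1}$$

By A3, choose zeros $\zeta,\tilde\zeta$ of $m_0$ with $\sigma=m_1(\zeta)-m_1(\tilde\zeta)\ne0$. Since $\ell'=(0,Z)$, we have $\sigma=(0,\sigma_\beta)$. Put
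$$\Pi=P-m_1(\zeta)^\top\theta,\qquad \vartheta=\sigma^\top\theta .$$
Take the residues of $h_1$ at $\zeta$, at $\tilde\zeta$ and at a zero of some $S_j$. By A1 and A2, they show that
$$\Pi^2,\quad(\Pi+\vartheta)^2,\quad H^2\ \in\ \mathfrak l_0^1. \tag{S3.2}$$

**Step 2: Iterated commutators.** Let $\mathfrak s_i=\operatorname{span}(\Pi^2,H^2)$ for odd $i$, and $\mathfrak s_i=\operatorname{span}(\Pi H)$ for even $i$. Let
$$\psi_1=2\Pi\vartheta+\vartheta^2,\qquad \psi_i=H\vartheta\ \ (i\text{ even}),\qquad \psi_i=\Pi\vartheta\ \ (i\ge3\text{ odd}).$$
Since $\{H,\Pi\}=1$ and $\vartheta$ has zero bracket with everything:

- $\{\mathfrak s_i,\mathfrak s_j\}$ spans $\mathfrak s_{i+j}$ unless both $i$ and $j$ are even;
- $\{\mathfrak s_i,\psi_j\}=\mathbb C\psi_{i+j}$;
- $\{\psi_j,\psi_{j+1}\}$ is a nonzero multiple of $\vartheta^2$.

We claim that, for every $k\ge0$,
$$\mathfrak s_i\subset\mathfrak l_k^i\quad(i\ge s_k),\qquad \psi_i\in\mathfrak l_k^i\quad(i\ge n_{k+1}). \tag{S3.3}$$
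For $k=0$, start from (S3.2) and bracket repeatedly with $\mathfrak s_1$.

Suppose (S3.3) holds for $k$. Let $o$ be the least odd integer with $o\ge s_k$, so that $o+s_k=s_{k+1}$. Bracketing $\mathfrak s_o$ with $\mathfrak s_j$ for $j\ge s_k$ gives the first assertion for $k+1$. Bracketing $\mathfrak s_{s_k}$ with $\psi_j$ for $j\ge n_{k+1}$ gives the second, by (S2.1).

Now fix $k\ge1$ and write $n=n_k$. Apply (S3.3) at level $k-1$ to $\psi_n$ and $\psi_{n+1}$. By (S3.1),
$$\vartheta^2\in\mathfrak l_k^{2n+1}. \tag{S3.4}$$

**Step 3: Effect on the variance bound.** Let $g=\mathrm{Id}+\nu^{2n+1}A_\psi+O(\nu^{2n+2})$ belong to $\Gamma^{(k)}$. Write $[\psi]=(A_\psi)_{yx}$, which is the symmetric matrix of the form $x\mapsto\psi(x,0)$. The derivative of $R[\cdot]$ at the identity extracts the $yx$-block. Since $\tilde\Phi=\mathrm{Id}+O(\nu)$, continuation along the loop replaces $R$ by
$$\nu^{-1}R[\tilde\Phi g]=R+\varepsilon^n[\psi]+O(\nu^{2n+1}).$$

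By (3.5), $\Sigma$ is a rational function of $R$ and $\varepsilon$ with coefficients meromorphic on $\Omega$. By Theorem 1, this function is regular at $\varepsilon=0$, $R=R(t_1,0)$, for every $t_1\in J$. Let $\mathcal D$ be its derivative in $R$ at that point, and let $\Sigma_n$ be the coefficient of $\varepsilon^n$ in $\Sigma$. The loop changes $\Sigma_n(t_1)$ by $\mathcal D[\psi]$.

Suppose all entries of $\Sigma_n$ lie in $\mathcal F_k$, and choose $t_1\in U\cap J$ as in Lemma 1. Then $\mathcal D[\psi]=0$ for every such $g$. By linearity this holds for every $\psi\in\mathfrak l_k^{2n+1}$, and by (S3.4) it holds for $\psi=\vartheta^2$.

But $[\vartheta^2]$ changes only the block $D$ of $R$, by $\sigma\sigma^\top$. By (3.5), it changes $I$ by $-\sigma\sigma^\top$. Hence
$$\mathcal D[\vartheta^2]=\Sigma(t_1,0)\,\sigma_\beta\sigma_\beta^\top\,\Sigma(t_1,0)\ne0 .$$
This contradiction proves the first assertion.

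If $\hat\Sigma$ has depth $k$, the coefficient of $\varepsilon^n$ in $\hat\Sigma-\Sigma$ is therefore an analytic function of $\tau$ that is not identically zero. Outside its discrete zero set, $\hat\Sigma-\Sigma$ vanishes to order at most $n$ at $\varepsilon=0$. This proves the second assertion. ∎

## S4. Proof of Theorem 4

Here $\varepsilon$ is fixed, and $\Gamma$ and $\Xi$ are as in Section S1. Let $\mathcal X_0$ be the space of solutions with $y(0)=0$. Write $\lambda_\xi$ for the restriction of $\omega(\xi,\cdot)$ to $\mathcal X_0$. Lemma 3 has two consequences.

(a) *Each $\xi\in\Xi$ has some $\tilde\xi\in\Xi$ with $\omega(\xi,\tilde\xi)\ne0$.* Otherwise Lemma 3 applies to $\xi$. Since $\theta=0$, it gives $H=P=0$, contrary to Lemma 2.

(b) *The functionals $\lambda_\xi$, $\xi\in\Xi$, span the dual of $\mathcal X_0$.* If they all vanish at $X\in\mathcal X_0$, then every $H_{z_j}$ is zero. Evaluating at $0$ gives $u^\top W_j=0$, and differentiating shows that $v^\top z_j$ does not depend on $j$. So $\theta=0$, $H=0$ and $X=0$.

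**Step 1: The derived groups remain large.** Let $\Gamma_*$ be generated by all $\mathsf T_\xi(c)$ with $\xi\in\Xi$ and $c\in\mathbb C$. A bar denotes Zariski closure. Since $\mathsf T_\xi(c)^l=\mathsf T_\xi(lc)$, Lemma 2 gives $\Gamma_*\subset\overline\Gamma$.

If $\omega(\xi,\tilde\xi)\ne0$, the transvections along $\xi$ and $\tilde\xi$ generate a copy of $SL_2(\mathbb C)$, which equals its own commutator group. By (a), $\Gamma_*$ is generated by such copies, so $[\Gamma_*,\Gamma_*]=\Gamma_*$. Commutators of elements in the closure of a group lie in the closure of its commutator group. By induction,
$$\Gamma_*\subset\overline{\Gamma^{(k)}}\quad\text{for every }k. \tag{S4.1}$$

**Step 2: The orbit of $R$ contains an open set.** Put $\Xi_*=\Gamma_*\Xi$. By conjugation, $\mathsf T_\xi(c)\in\Gamma_*$ for all $\xi\in\Xi_*$. Let $\mathcal Q$ be the span of the squares $\lambda_\xi^2$, $\xi\in\Xi_*$.

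If $\xi_1,\xi_2\in\Xi_*$ and $\omega(\xi_1,\xi_2)\ne0$, then $\xi_1+\xi_2\in\Xi_*$. So $\lambda_{\xi_1}\lambda_{\xi_2}\in\mathcal Q$.

If $\xi_1,\xi_2\in\Xi$ and $\omega(\xi_1,\xi_2)=0$, their nonzero $(H,P)$-components are proportional. By (a), some $\xi_3\in\Xi$ pairs nontrivially with both. Then $\xi_3$ and $\xi_3+\xi_1$ lie in $\Xi_*$ and pair nontrivially with $\xi_2$. Subtracting the two resulting products gives $\lambda_{\xi_1}\lambda_{\xi_2}\in\mathcal Q$ again.

By (b), $\mathcal Q$ contains all quadratic forms on $\mathcal X_0$. Choose $\xi_1,\dots,\xi_M\in\Xi_*$ such that the $\lambda_{\xi_i}^2$ form a basis.

Fix $t_1\in J$ and put $R^g=R[\Phi(t_1)g]$ for symplectic $g$ near the identity. For $X\in\mathcal X_0$, let $x$ and $x^g$ be the $x$-components of $X$ and $gX$ at $t_1$. Then
$$\omega(X,gX)=x^\top\{R^g-R(t_1)\}x^g .$$
For $g=\mathsf T_\xi(c)$, the left side is $-c\lambda_\xi(X)^2$. So the derivative of $R^g$ at $c=0$ is the quadratic form $-\lambda_\xi^2$, written in the coordinates $x$. It follows that
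$$(c_1,\dots,c_M)\mapsto R^{\mathsf T_{\xi_1}(c_1)\cdots\mathsf T_{\xi_M}(c_M)}$$
has invertible derivative at $0$. Its image contains an open set of complex symmetric matrices.

**Step 3: Independence.** Suppose $\mathcal P(t;R(t))\equiv0$, where $\mathcal P$ is a nonzero polynomial in the upper triangular entries of $R$ with coefficients in $\mathcal F_k$. Choose $t_1\in U\cap J$ as in Lemma 1, with these coefficients not all zero at $t_1$.

Continue the identity along the loops given by that lemma. After clearing denominators, it becomes the polynomial equation
$$\det\{(\Phi(t_1)g)_{xx}\}^{\deg\mathcal P}\,\mathcal P(t_1;R[\Phi(t_1)g])=0$$
in $g$, valid on $\Gamma^{(k)}$. By (S4.1), it holds on $\Gamma_*$. By Step 2, $\mathcal P(t_1;\cdot)$ vanishes on an open set, which is a contradiction.

Thus $\rho$, the entries of $N$ and the upper triangular entries of $D$ are algebraically independent over $\mathcal F$. By (3.5), $I+D$ has entries in $\mathcal F(\rho,N)$. So the upper triangular entries of $I$ are algebraically independent over $\mathcal F$. Those of $I^{-1}$ generate the same field and are equal in number, so they are independent too. ∎

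## S5. Proof of the Corollary

We have
$$v^\top\Sigma^{-1}v=\min_{H,u}\mathcal I_\tau(H,(u,v))\le\mathcal I_\tau(H^*,(0,v))=v^\top I_s^*v,$$
so $\Sigma^*\le\Sigma$.

For part 1, $a^\top\Sigma^*a$ belongs to $\mathcal F_2$, whereas $a^\top\Sigma a\notin\mathcal F$ by Theorem 4. Their difference is real analytic on $J$ and not identically zero, so its zeros are discrete. The convolution theorem gives the statement about estimators.

For part 2, let $\iota=0$ and write (3.2) as
$$\mathcal I_\tau(\eta)=\|\eta\|_c^2-\varepsilon\mathcal M(\eta),\qquad \eta=(H,\theta),$$
where $\|\eta\|_c^2$ is the variance of (3.1) and $\mathcal M(\eta)=\int_0^\tau fE[\chi H_Z^2]\,dt$. Since $H_Z(t)=-u^\top W/r+\int_0^tH_Z'$, the Cauchy–Schwarz inequality gives $0\le\mathcal M\le C\|\cdot\|_c^2$, uniformly for small $\varepsilon$.

Put $\eta^*=(H^*,(0,v))$. Since $m_0(H^*)'+m_1^\top(0,v)=0$, this direction is orthogonal, for the complete-data inner product, to every $\eta=(H,(u,0))$. Hence
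$$\begin{aligned}\mathcal I_\tau(\eta^*+\eta)&\ge\mathcal I_\tau(\eta^*)-2\varepsilon C\|\eta^*\|_c\|\eta\|_c+(1-\varepsilon C)\|\eta\|_c^2\\&\ge\mathcal I_\tau(\eta^*)-\frac{\varepsilon^2C^2}{1-\varepsilon C}\|\eta^*\|_c^2 .\end{aligned}$$
Minimizing over $\eta$ gives $I_s^*-\Sigma^{-1}=O(\varepsilon^2)$, and so $\Sigma-\Sigma^*=O(\varepsilon^2)$. Optimality at depth two is Theorem 3 with $n_2=2$. ∎
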